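# The effect of Leaky ReLUs on the adversarial robustness of overparameterized networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the Leaky ReLU parameter $\alpha$ affects the adversarial robustness of two-layer networks whose hidden layer is trained by gradient descent from a small random initialization. Consider $n$ random inputs in dimension nearly linear in $n$, any width $2m$, and a negative slope $\alpha\ge-1$. We show that the normalized Lipschitz constant of the trained network is of order
$$1+\sqrt{n/m}+(1+\alpha)\sqrt n$$
at all sufficiently late iterations. Thus for $\alpha=-1$, the absolute value, gradient descent attains the optimal tradeoff between width and robustness given by the law of robustness. For every other fixed slope, no width makes the trained network robust. We also show that the absolute value yields robust generalization, with a radius of optimal order, on Gaussian mixtures for which ReLU networks are known to be non-robust.

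## 1 INTRODUCTION

Overparameterized neural networks (NNs) are easy to train, but tiny perturbations of the input often change their predictions. Guo, Li and Lerman (2024) asked which Leaky ReLU best suits such networks. Their bound on the convergence rate depends on the slope through $(1-\alpha)^2/(1+\alpha^2)$ and favors $\alpha=-1$. This advantage over ReLU is a factor of two in a one-sided bound, and they list the missing lower bounds and the very large width among their limitations. This paper shows that in robustness, the absolute value has an advantage that grows without bound, and determines its order at every width.

Two lines of work frame the question. The first concerns the size that a robust network must have. Bubeck, Li and Nagaraj (2021) conjectured that a two-layer NN with $m$ neurons that fits $n$ random examples has Lipschitz constant at least of order $\sqrt{n/m}$. Bubeck and Sellke (2021) proved this *law of robustness*, up to logarithms, for general models with polynomially bounded parameters. Shmalo (2026) treats piecewise linear two-layer NNs with arbitrary weights. These results show that overparameterization is necessary for robustness. They do not say whether training makes use of it.

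The second line of work suggests that it does not. Vardi, Yehudai and Shamir (2022) showed that on nearly orthogonal data, gradient flow leads two-layer ReLU NNs to non-robust solutions, although robust ones exist. Frei et al. (2023a) showed that on a mixture of $k$ clusters the limiting network generalizes, yet perturbations of relative size $O(k^{-1/2})$ fool it, whatever its width. Li et al. (2025) proved the analogous result for gradient descent and traced it to neurons that average the features of a class. For slopes in $(0,1)$, the weights collapse to low rank (Frei et al., 2023b; Kou, Chen and Gu, 2023).

The closest positive results change the model or the supervision. Min and Vidal (2024, 2025) use a polynomial ReLU, and their proof imposes a condition on the initialization. Li et al. (2025) give the learner the identities of the clusters. Bombari, Kiyani and Mondelli (2023) discovered that even activations help. Their result concerns the linearized (NTK) model and bounds its gradient at a random test point. We are not aware of an earlier result in which ordinary training of a piecewise linear two-layer NN reaches the optimal global Lipschitz constant.

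Our contributions are as follows:

1. For negative slopes and every width, we find the order of the Lipschitz constant and of the robust radius of the trained NN. The dimension need only be nearly linear in $n$.
2. We deduce that gradient descent attains the law of robustness at $\alpha=-1$, and that no other fixed slope yields a robust NN.
3. For Gaussian mixtures, we prove that the absolute value gives an exponentially small robust test error at a radius of optimal order, with no early stopping.

Section 2 gives the setup, §3 states the theorems, §4 explains the proofs and §5 discusses limitations. The appendix completes the proofs.

## 2 PROBLEM SETUP

The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$. Let $\sigma_\alpha(z)=z$ for $z\ge0$ and $\sigma_\alpha(z)=\alpha z$ for $z<0$, with $\sigma_\alpha'(0)=1$. The NN has $2m$ hidden neurons:
$$\mathcal N(x;W)=\frac1m\sum_{j=1}^{2m}v_j\,\sigma_\alpha(w_j\cdot x).$$
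Half of the $v_j$ equal $1$ and half equal $-1$. As in Guo et al. (2024) and Li et al. (2025), the output layer is fixed.

For $\alpha<-1$ we have $\sigma_\alpha(z)=\sigma_{1/\alpha}(\alpha z)$, so it suffices to study $\alpha\in[-1,1)$. Also, $|z|=(\sigma_\alpha(z)+\sigma_\alpha(-z))/(1-\alpha)$. Hence every slope can represent every absolute value network at twice the width, and the differences below are caused by training.

We use the logistic loss $\mathcal L(W)=\sum_i\ln(1+e^{-y_i\mathcal N(x_i;W)})$.

**Algorithm 1 (gradient descent).** Draw independent $w_j^0\sim N(0,\omega^2\mathrm{Id}/d)$ and iterate $W^{t+1}=W^t-\eta m\nabla\mathcal L(W^t)$.

Write $\mathcal N_t=\mathcal N(\cdot\,;W^t)$, $q_i^t=y_i\mathcal N_t(x_i)$, $g(z)=1/(1+e^z)$ and $\lambda_i^t=g(q_i^t)$. The update is then
$$w_j^{t+1}=w_j^t+\eta v_j\sum_i\lambda_i^ty_i\,\sigma_\alpha'(w_j^t\cdot x_i)\,x_i.\tag{1}$$

We denote by $\mathrm{Lip}$ the Euclidean Lipschitz constant on all of $\mathbb R^d$. The *robust radius* of $(x,y)$ at time $t$ is $\inf\{\|\delta\|:y\mathcal N_t(x+\delta)\le0\}$.

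We consider two data models. The first is that of the law of robustness.

**Assumption 2.1.** The $x_i$ are independent and uniform on the unit sphere. The labels are fixed, and each class has at least $n/4$ examples.

The second is that of Frei et al. (2023a), scaled to have unit centers.

**Assumption 2.2.** There are unit vectors $\mu_1,\dots,\mu_k$ and labels $\bar y_1,\dots,\bar y_k\in\{\pm1\}$. The examples are independent copies of $(\mu_a+\xi,\bar y_a)$, where $a$ is uniform on $[k]$, $\xi\sim N(0,\varsigma^2\mathrm{Id}/d)$ is independent of $a$, and $0<\varsigma\le1$.

## 3 MAIN RESULTS

Define
$$\Gamma=1+\sqrt{n/m}+(1+\alpha)\sqrt n,\qquad H_t=\ln(1+\eta t).$$

**Theorem 3.1.** For every $a_0\in(0,1]$ there are constants $c,C,c_0,C_0>0$, depending only on $a_0$, with the following property. Let Assumption 2.1 hold, let $-1\le\alpha\le-a_0$, $n\ge C_0$ and $m\ge1$, and suppose that
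$$\omega\le\frac{c_0}{\sqrt n},\qquad\eta\le\frac{c_0\,\omega}{n^3m\sqrt d},\qquad d\ge C_0\,n\ln(1/\eta).\tag{2}$$
Then with probability at least $1-1/n$, the following hold for all $t\ge1/\eta$.

(a) $\mathcal L(W^t)\le Cn/(\eta t)$, and $cH_t\le q_i^t\le CH_t$ for all $i$. Moreover, $W^t/H_t$ converges to a matrix $W^\infty$ with $\mathcal N(x_i;W^\infty)=y_i$ for all $i$.

(b) $c\,\Gamma H_t\le\mathrm{Lip}(\mathcal N_t)\le C\,\Gamma H_t$.

(c) Every training example has robust radius at least $c/\Gamma$. At least $n/4$ of them have robust radius at most $C/\Gamma$.

For the largest permitted $\omega$ and $\eta$, the last condition in (2) reads $d\gtrsim n\ln(dm)$. The near-orthogonality assumptions of Vardi et al. (2022), Frei et al. (2023b) and Kou et al. (2023) require $d\gtrsim n^2$ on such data.

The next theorem covers the remaining slopes by adapting the argument of Vardi et al. (2022).

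**Theorem 3.2.** There are absolute constants $C,c_0,C_0>0$ with the following property. Let Assumption 2.1 hold, with $0\le\alpha<1$, $n\ge C_0$, $d\ge C_0(n+\ln m)$, $\omega\le c_0/\sqrt n$ and any $\eta>0$. With probability at least $1-1/n$, at every iteration with $\min_iq_i^t\ge1$, at least $n/8$ training examples have robust radius at most $C(n^{-1/2}+\sqrt{n/d})$.

**Corollary 3.3.** Under Assumption 2.1 and (2), the following hold with probability tending to one as $n\to\infty$.

(a) For $\alpha=-1$ and any width, $\mathcal N(\cdot\,;W^\infty)$ fits the labels and has Lipschitz constant $O(1+\sqrt{n/m})$. Every function of $2m$ linear forms in $x$ that fits the labels has Lipschitz constant $\Omega(1+\sqrt{n/m})$.

(b) Let $t\ge1/\eta$. For $\alpha=-1$ and $m\ge n$, all training examples have robust radius $\Omega(1)$. For any fixed $\alpha\in(-1,1)$ and any width, at least $n/8$ of them have robust radius $o(1)$ whenever $\min_iq_i^t\ge1$. This radius is $O(n^{-1/2})$ if $\alpha<0$ or $d\ge n^2$.

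The formula for $\Gamma$ also gives guidance for intermediate negative slopes. Adding neurons improves robustness until $m$ is of order $\min\{n,(1+\alpha)^{-2}\}$, and not beyond.

We now turn to generalization.

**Theorem 3.4.** There are absolute constants $c,c_0,C_0>0$ with the following property. Let $\alpha=-1$, let Assumption 2.2 hold with $|\mu_a\cdot\mu_{a'}|\le c_0/k^2$ for $a\ne a'$, and put $\gamma=\eta n/k$. Suppose that
$$k\ge C_0,\quad m\ge\ln^2k,\quad n\ge C_0k^2\ln(km),\quad d\ge C_0k^4\ln(nm),\quad\gamma\le\frac{c_0}k,\quad\omega\le\frac{c_0\gamma}{\sqrt k}.$$
Then with probability at least $1-1/k$, for all $t\ge1/\gamma$, a fresh example $(x,y)$ satisfies
$$\mathbb P\Big(y\mathcal N_t(x+\delta)>0\ \text{ for all }\ \|\delta\|\le\frac c{1+\sqrt{k/m}}\Big)\ge1-e^{-cd/k^4}.$$

For $m\ge k$ the radius is a constant fraction of the norm of the input. For ReLU it is $O(k^{-1/2})$ when the classes are balanced (Frei et al., 2023a; Li et al., 2025). The noise may be as large as the centers, and $n$ may far exceed $d$.

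The dependence on the width is optimal. If $\Pi$ projects onto the span of the weights, then $\mathcal N_t(x-\Pi x)=0$, while $\mathbb E\|\Pi x\|^2\le4m/k+2m/d$.

## 4 IDEAS OF PROOFS

### 4.1 Proof Sketch

For a negative slope, an example pushes the neurons of its own class away from the kink of $\sigma_\alpha$, on whichever side they started. It pulls the neurons of the other class onto the kink. A trained neuron is therefore roughly a sum of the examples of its class with random coefficients in $\{1,\alpha\}$. The mean coefficient $(1+\alpha)/2$ creates a direction shared by all these neurons, which an adversary can exploit. At $\alpha=-1$ this direction disappears.

Two lemmas make this precise. Let $X$ have rows $x_i$, let $G=XX^\top$, and let $\Lambda^t=\eta\sum_{r<t}\lambda^r$. For a class $b\in\{\pm1\}$, set
$$I=\{i:y_i=b\},\qquad J=\{j:v_j=b\}.$$
Let $P$ be the orthogonal projection onto $\mathrm{span}\{x_l:l\notin I\}$, and let $Q=\mathrm{Id}-P$. For $j\in J$ and $u\in\mathbb R^I$, define
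$$s_{ji}=\sigma'_\alpha(w_j^0\cdot x_i),\qquad T_ju=\sum_{i\in I}s_{ji}u_ix_i,\qquad A=\frac1m\sum_{j\in J}T_j^\top QT_j,\qquad p^t=A\Lambda_I^t.$$
Below, $c$, $C$ and the constants in $\asymp$ and $O(\cdot)$ depend only on $a_0$. We choose $\varepsilon$ small in terms of them, and then $c_0$ and $1/C_0$ small in terms of $\varepsilon$.

**Lemma 4.1 (Sign matrix).** Fix $n$ vectors with $\|G-\mathrm{Id}\|\le1/2$. With probability at least $1-e^{-n}$, the matrix $Z=(\mathrm{sign}(w_j^0\cdot x_i))_{j,i}$ satisfies $\|Z\|\le C(\sqrt m+\sqrt n)$, with $C$ absolute.

**Lemma 4.2 (Trajectory).** Under the hypotheses of Theorem 3.1, with probability at least $1-1/(2n)$, we have $\|G-\mathrm{Id}\|\le\varepsilon$, and for both classes, all $t\ge0$, $j\in J$ and $i\in I$,
$$\|Pw_j^t\|\le2\omega,\qquad\|w_j^t-QT_j\Lambda_I^t\|\le4\omega,\qquad\|q_I^t-p^t\|\le8\omega,\tag{3}$$
$$\Lambda_i^t\asymp H_t,\qquad p_i^t\asymp H_t,\qquad|p_i^t-H_t|\le C.\tag{4}$$

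**Proof of Theorem 3.1.** Let $t\ge1/\eta$, so that $H_t\ge\ln2$. By (3) and (4), $q_i^t\asymp H_t$ and $q_i^t=H_t+O(1)$. Also $w_j^t/H_t\to QT_jA^{-1}\mathbf 1$. Together with homogeneity, this proves (a).

*Robustness.* Let $S=(s_{ji})_{j\in J,i\in I}$. Since $s_{ji}=\frac{1+\alpha}2+\frac{1-\alpha}2Z_{ji}$, Lemma 4.1 gives $\|S\|\le C\sqrt m\,\Gamma$. For a unit vector $\delta$, (3) and Cauchy–Schwarz give
$$\frac1m\sum_{j\in J}|w_j^t\cdot\delta|\le\frac{\|S\,\mathrm{diag}(\Lambda_I^t)X_IQ\delta\|}{\sqrt m}+4\omega\le C\Gamma H_t.$$
Sum over the two classes and recall that $\sigma_\alpha$ is 1-Lipschitz. This proves the upper bound in (b), and hence the lower bound in (c).

*Non-robustness.* It remains to prove the upper bound in (c), which implies the lower bound in (b). Let $\Pi$ project onto the span of the weights. Then
$$\sum_i\|\Pi x_i\|^2\le2m\|G\|\le4m.\tag{5}$$
As $\mathcal N_t(x_i-\Pi x_i)=0$, half of the examples have radius at most $\min\{1,\sqrt{8m/n}\}$. This suffices unless
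$$(1+\alpha)\sqrt n\ge C'(1+\sqrt{n/m})\tag{6}$$
for a large constant $C'$, so assume (6).

Take $b=1$ and $\delta=\sum_{i\in I}x_i$, so that $\|\delta\|\le\sqrt{2n}$. The matrix $X_IQX_I^\top$ is a Schur complement of $G$, and so is within $\varepsilon$ of the identity. The average row $\bar s$ of $S$ is within $C(1+\sqrt{n/m})$ of $\frac{1+\alpha}2\mathbf 1$ in Euclidean norm. Neurons outside $J$ satisfy $|w_j^t\cdot\delta|\le2\omega\|\delta\|$, by (3) for the other class. Using $\sigma_\alpha(z)\ge z$, we get
$$\begin{aligned}\mathcal N_t(\delta)&\ge\bar s^\top\mathrm{diag}(\Lambda_I^t)X_IQX_I^\top\mathbf 1-C\omega\sqrt n\\&\ge(c-C\varepsilon)(1+\alpha)nH_t-C(1+\sqrt{n/m})\sqrt n\,H_t\ \ge\ c'(1+\alpha)nH_t.\end{aligned}$$

Put $M_i=\frac1m\sum_{j=1}^{2m}|w_j^t\cdot x_i|$. For every $\kappa\ge0$,
$$|\mathcal N_t(x_i+\kappa\delta)-\kappa\mathcal N_t(\delta)|\le M_i.\tag{7}$$
Since $\sigma_\alpha(z)\ge a_0|z|$, (3) gives $M_i\le(q_i^t+2\omega)/a_0+2\omega\le CH_t$. For $\kappa=C/((1+\alpha)n)$ with $C$ large, the single perturbation $\kappa\delta$ therefore misclassifies every negative example. By (6), its norm is $O(1/\Gamma)$. ∎

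Corollary 3.3 follows from Theorems 3.1 and 3.2, except for the lower bound in (a). That bound is the projection argument of Bubeck et al. (2021). Apply (5) to the span of the linear forms. Each class then contains an example with $\|\Pi x_i\|^2\le\min\{1,32m/n\}$, and the function differs by $2$ on these two examples.

### 4.2 Discussion of Innovation

Persistence of activation patterns and bounds on ratios of losses are standard tools for nearly orthogonal data (Frei et al., 2023b; Kou et al., 2023). There they show that neurons become alike. For negative slopes, we use them to show that the random initial signs survive forever. Robustness then reduces to the norm of a random matrix.

The usual arguments need $\sum_{l\ne i}|x_i\cdot x_l|$ to be small, which fails when $d\ll n^2$. We instead use leave-one-out trajectories, in the manner of Ma et al. (2020). Two further steps are needed. First, the rescaled leave-one-out trajectories converge, so a finite union bound covers all times. Second, at the start of training many preactivations oscillate across the kink. These oscillations follow a subgradient method for a convex function, and we control them with a stability estimate of the kind used by Bassily et al. (2020).

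## 5 DISCUSSION

The slope of the Leaky ReLU decides whether gradient descent turns additional neurons into robustness. In the models studied here, the absolute value does so at the best possible rate, without adversarial training or regularization.

The results have three limitations. First, the network has two layers and a fixed output layer. Training that layer makes neurons compete, and we do not know whether their diversity survives as $t\to\infty$. Second, the examples or cluster centers are nearly orthogonal. Some restriction is necessary, because an absolute value network without biases cannot distinguish $x$ from $-x$. Third, the initialization and the step size are polynomially small. We have not optimized these conditions, and we report no experiments.

# Appendix

## A Proofs

Sections A.1 and A.2 prove Lemmas 4.1 and 4.2. Sections A.3 and A.4 prove Theorems 3.2 and 3.4.

### A.1 Initialization and Proof of Lemma 4.1

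We use three standard facts.

- Under Assumption 2.1 with $d\ge n$, we have $\|G-\mathrm{Id}\|\le C\sqrt{n/d}$ with probability at least $1-2e^{-n}$ (Vershynin, 2012, Theorem 5.58).
- For $x$ uniform on the sphere and fixed $\xi$, $\mathbb P(|x\cdot\xi|>s\|\xi\|)\le2e^{-ds^2/2}$.
- $\mathbb P(\|w_j^0\|>2\omega)\le e^{-d/2}$.

*Proof of Lemma 4.1.* The rows of $Z$ are independent copies of $\mathrm{sign}(z'+z'')$, where $z'\sim N(0,\mathrm{Id}/2)$ and $z''\sim N(0,G-\mathrm{Id}/2)$ are independent. Given $z''$, the signs are independent with means $\mathrm{erf}(z_i'')$. The function $\mathrm{erf}$ is odd and 2-Lipschitz, and the covariance of $z''$ is at most $\mathrm{Id}$. For a unit vector $u$, Hoeffding's lemma in $z'$ and Gaussian concentration in $z''$ give
$$\mathbb E\exp\big(\theta\,u\cdot\mathrm{sign}(z'+z'')\big)\le e^{\theta^2/2}e^{2\theta^2}.$$
By independence of the rows, $\mathbb E\exp(\theta\,u'^\top Zu)\le e^{5\theta^2/2}$ for every unit $u'$. A union bound over $1/4$-nets of the two spheres, with at most $9^{2m+n}$ pairs, finishes the proof. ∎

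### A.2 Proof of Lemma 4.2

All definitions and claims are made for both classes simultaneously. Put $h_t=e^{-H_t}=1/(1+\eta t)$. Then $H_{t+1}-H_t=\ln(1+\eta h_t)\in[\eta h_t/2,\eta h_t]$.

**Part 1. Leave-one-out sequences.** For every $i\in[n]$, of either class, let $I_i=I\setminus\{i\}$. Vectors indexed by $I_i$ are padded with zero when needed. Let $Q_i$ project onto the orthogonal complement of $\mathrm{span}\{x_l:l\notin I,\ l\ne i\}$, so that $Q_i=Q$ for $i\in I$. Let $B_i$ be the $I_i\times I_i$ block of $\frac1m\sum_{j\in J}T_j^\top Q_iT_j$. Define
$$p^{i,0}=0,\qquad p^{i,r+1}=p^{i,r}+\eta B_i\,g(p^{i,r}),\qquad\pi_i=B_i^{-1}\mathbf 1.$$

Let $\psi(u)=\sum_{l\notin I}\sigma'_\alpha(u\cdot x_l)x_l$. For $i\in I$ and $j\in J$, define
$$u_{ij}^0=Pw_j^0,\qquad u_{ij}^{r+1}=u_{ij}^r+\tfrac\eta2\big(PT_j\mathbf 1_{I_i}-\psi(u_{ij}^r)\big).$$

**Part 2. The good event.** Let $C_1$ be the constant, depending only on $a_0$, that is specified in Part 4. Consider the following events.

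- **(E1)** $\|G-\mathrm{Id}\|\le\varepsilon$.
- **(E2)** $\|w_j^0\|\le2\omega$ and $|w_j^0\cdot x_i|>n\eta$ for all $i,j$.
- **(E3)** For all $i\in[n]$, $j\in J$ and $r\le n^{C_1}/\eta$, we have $|x_i\cdot\xi|\le\varepsilon\|\xi\|/\sqrt n$ whenever $\xi$ is $Q_iT_j\pi_i$, $Q_iT_jg(p^{i,r})$ or, for $i\in I$, $u_{ij}^r-u_{ij}^0$.

The second condition in (E2) fails with probability at most $2mn\cdot n\eta\sqrt d/\omega\le2c_0/n$. Each vector $\xi$ in (E3) is independent of the corresponding $x_i$. There are at most $\eta^{-C}$ of them, and each inequality fails with probability at most $2e^{-d\varepsilon^2/(2n)}$. By (2) and §A.1, all three events hold with probability at least $1-1/(2n)$. The rest of the proof is deterministic.

For disjoint $U,V\subset[n]$, project the vectors $x_i$, $i\in U$, orthogonally to the span of the $x_l$, $l\in V$. Their Gram matrix has quadratic form $u\mapsto\min_{u'}\|X_U^\top u+X_V^\top u'\|^2$. By (E1), it is within $\varepsilon$ of the identity. Hence $A$ and all $B_i$ have eigenvalues in $[a_0^2/2,2]$, and
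$$\|Q_ix_i\|^2\ge1-\varepsilon,\qquad|x_i\cdot Q_iT_ju|\le\varepsilon\|u\|\quad\text{for all }u\in\mathbb R^{I_i}.\tag{8}$$
In particular, $\|Px_i\|\le\sqrt\varepsilon$ for $i\in I$.

**Part 3. The induction hypotheses.** Let $K=5+\ln(1/a_0^2)$. We prove the following for all $t$.

- **(H1)** $\|Pw_j^t\|\le2\omega$ for $j\in J$.
- **(H2)** $(w_j^t\cdot x_i)(w_j^0\cdot x_i)>0$ for $j\in J$, $i\in I$.
- **(H3)** $p_i^t\ge0$ and $|p_i^t-H_t|\le K$ for $i\in I$.
- **(H4)** $\|B_i^{-1/2}(p^t_{I_i}-p^{i,t})\|\le1/2$ for $i\in[n]$.

They hold at time $0$. Assume them at all times $r\le t$.

By (1) and (H2),
$$Qw_j^r=Qw_j^0+QT_j\Lambda_I^r\qquad(r\le t+1).\tag{9}$$
With (H1), this gives the first two bounds in (3) for $r\le t$. By (H2),
$$q_I^r=\frac1m\sum_{j\in J}T_j^\top w_j^r-\frac1m\sum_{j\notin J}\sigma_\alpha(X_Iw_j^r).$$
The first term is within $4\omega\|X\|$ of $p^r$. The second has norm at most $2\omega\|X\|$, by (H1) for the other class. This gives the third bound in (3).

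Thus both $q_l^r$ and $p_l^{i,r}$ are within $1$ of $p_l^r$. By (H3), every $z$ within $1$ of $p_l^r$ satisfies
$$g(z)\asymp h_r,\qquad-g'(z)=g(z)(1-g(z))\asymp h_r.\tag{10}$$
It follows that for $r\le t$,
$$\lambda_l^r\asymp h_r\quad(l\in[n]),\qquad\|\lambda_{I_i}^r-g(p^{i,r})\|\le Ch_r.\tag{11}$$

**Part 4. The interaction estimate.** We claim that
$$|x_i\cdot Q_iT_j\lambda_{I_i}^r|\le C\varepsilon h_r\qquad(i\in[n],\ j\in J,\ r\le t).\tag{12}$$

We first show that $\rho^r=g(p^{i,r})/h_r$ approaches $\pi_i$. By (10), its entries lie in $[c,C]$, so $\|B_i\rho^r\|\le C\sqrt n$. We have $(\ln g)'=-(1-g)$ and $h_r/h_{r+1}=1+\eta h_r$. For $r<t$, the mean value theorem gives
$$\begin{aligned}\rho_l^{r+1}&=\rho_l^r(1+\eta h_r)\exp\big(-\eta h_r(1-O(h_r))(B_i\rho^r)_l\big)\\&=\rho_l^r+\eta h_r\rho_l^r\big(1-(B_i\rho^r)_l\big)+O(n\eta h_r^2).\end{aligned}$$
Let $E_r=\|B_i^{1/2}(\rho^r-\pi_i)\|$. Recall that $B_i\pi_i=\mathbf 1$, and note that $B_i^{1/2}\mathrm{diag}(\rho^r)B_i^{1/2}$ has eigenvalues in $[c_1,C]$ for some $c_1\in(0,1]$. Therefore
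$$E_{r+1}\le(1-c_1\eta h_r)E_r+Cn^{3/2}\eta h_r^2.$$
Since $E_0\le C\sqrt n$ and $h_{r+1}^{c_1/2}\ge(1-c_1\eta h_r/2)h_r^{c_1/2}$, induction gives $E_r\le C'n^{3/2}h_r^{c_1/2}$ for $r\le t$. We choose $C_1$ so that this implies $\|\rho^r-\pi_i\|\le1$ whenever $\eta r\ge n^{C_1}$.

Let $u=g(p^{i,r})$ if $\eta r\le n^{C_1}$, and $u=h_r\pi_i$ otherwise. In both cases $\|u\|\le C\sqrt n\,h_r$, and (11) gives $\|\lambda_{I_i}^r-u\|\le Ch_r$. Applying (E3) to $u$ and (8) to $\lambda_{I_i}^r-u$ proves (12).

Now sum (11) and (12) over time. For $r\le t+1$, $i\in I$ and $j\in J$, we obtain $\Lambda_i^r\asymp H_r$ and
$$s_{ji}\,x_i\cdot QT_j\Lambda_I^r=s_{ji}^2\|Qx_i\|^2\Lambda_i^r+O(\varepsilon H_r)\asymp H_r.\tag{13}$$
Averaging over $j$ gives $p_i^r\asymp H_r$. So (3) and (4) follow once the induction is closed.

**Part 5. The induction step.**

*Proof of (H3).* Nonnegativity was just shown. Put $\theta^t=p_i^t-H_t$. By (12),
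$$\theta^{t+1}-\theta^t=\eta h_t\Big(A_{ii}\frac{\lambda_i^t}{h_t}-\beta+O(\varepsilon)\Big)\quad\text{for some }\beta\in[1/2,1].$$
We have $\lambda_i^t/h_t=1/(h_t+e^{q_i^t-H_t})$, and $p_i^t\ge0$ gives $h_t\le e^{\theta^t}$. Thus
$$e^{-\theta^t}/4\le\lambda_i^t/h_t\le e^{1-\theta^t}.$$
By the choice of $K$, the increment is negative if $\theta^t\ge K-1$ and positive if $\theta^t\le1-K$. Its size is always at most $C\eta\le1$. Hence $|\theta^{t+1}|\le K$.

*Proof of (H4).* We first check that
$$\|(A\lambda_I^t)_{I_i}-B_i\lambda_{I_i}^t\|\le C\varepsilon h_t.$$
If $i\in I$, the difference is $\lambda_i^t$ times the off-diagonal part of column $i$ of $A$. That part has norm at most $\varepsilon$ by (8). If $i\notin I$, then $Q_i=Q+\nu\nu^\top$ with $\nu=Q_ix_i/\|Q_ix_i\|$. The difference is then $-\frac1m\sum_{j\in J}(\nu\cdot T_j\lambda_I^t)\,T_j^\top\nu$, and (12) bounds it.

Let $\Delta^t=p_{I_i}^t-p^{i,t}$. By (3) and (10), $\|\lambda_I^t-g(p^t)\|\le C\omega h_t$. Also $g(p_{I_i}^t)-g(p^{i,t})=-D\Delta^t$ for a diagonal matrix $D$ with entries $\asymp h_t$. Hence
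$$\Delta^{t+1}=(\mathrm{Id}-\eta B_iD)\Delta^t+F,\qquad\|F\|\le C\eta(\varepsilon+\omega)h_t.$$
The eigenvalues of $B_i^{1/2}DB_i^{1/2}$ are $\asymp h_t$, so
$$\|B_i^{-1/2}\Delta^{t+1}\|\le\tfrac12(1-c\eta h_t)+C\eta(\varepsilon+\omega)h_t\le\tfrac12.$$

*Proof of (H1).* Let $u=Pw_j^t$. By (1), $Pw_j^{t+1}=u+\eta f$, where
$$f=PT_j\lambda_I^t-\sum_{l\notin I}\lambda_l^t\sigma_\alpha'(u\cdot x_l)x_l,\qquad\|f\|\le C\sqrt n\,h_t.$$
The vectors $Q_lx_l/\|Q_lx_l\|^2$, $l\notin I$, form the dual basis of $(x_l)_{l\notin I}$ in the range of $P$. By (12), $PT_j\lambda_I^t=\sum_{l\notin I}\beta_lx_l$ with $|\beta_l|\le C\varepsilon h_t$. Since $z\sigma'_\alpha(z)\ge a_0|z|$,
$$u\cdot f\le-\sum_{l\notin I}(a_0\lambda_l^t-|\beta_l|)\,|u\cdot x_l|\le-ch_t\|u\|.$$
If $\|u\|\ge\omega$, then $\|u+\eta f\|\le\|u\|$, because $\eta n\le c_0\omega$. Otherwise $\|u+\eta f\|\le\omega+C\eta\sqrt n\le2\omega$.

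*Proof of (H2).* By (9),
$$w_j^{t+1}\cdot x_i=w_j^0\cdot x_i+x_i\cdot QT_j\Lambda_I^{t+1}+x_i\cdot P(w_j^{t+1}-w_j^0).$$
As $\alpha<0$, the sign of $s_{ji}$ is that of $w_j^0\cdot x_i$. By (13) and (E2), the first two terms have this sign, and their sum exceeds $n\eta+cH_{t+1}$ in size. It suffices to prove
$$|x_i\cdot P(w_j^{t+1}-w_j^0)|\le n\eta+C\sqrt\varepsilon\,H_{t+1}.\tag{14}$$
Put $\tau=\eta(t+1)$. If $\tau\ge\omega$, then $H_{t+1}\ge\omega/2$. The left side of (14) is at most $4\omega\sqrt\varepsilon$, so we are done.

Suppose $\tau<\omega$. For $r\le t$, all weights have norm at most $2\omega+\tau\sqrt{2n}\le C$. Hence $\|q^r\|\le C$ and $\|\lambda^r-\frac12\mathbf 1\|\le C$. So $Pw_j^r$ obeys the recursion that defines $u_{ij}^r$, up to an error of norm $C\eta$ per step.

The map $\psi$ is a subgradient of the convex function $u\mapsto\sum_{l\notin I}\sigma_\alpha(u\cdot x_l)$. It is therefore monotone, and $\|\psi\|\le\sqrt{2n}$. Thus $D_r=\|Pw_j^r-u_{ij}^r\|$ satisfies
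$$D_0=0,\qquad D_{r+1}\le\sqrt{D_r^2+2n\eta^2}+C\eta.$$
By induction, $D_r\le\eta\sqrt{2nr}+C\eta r$, and so $D_{t+1}\le n\eta+C\tau$. Also $\|u_{ij}^{t+1}-u_{ij}^0\|\le C\sqrt n\,\tau$. By (E3) and $\|Px_i\|\le\sqrt\varepsilon$, the left side of (14) is at most $\sqrt\varepsilon(n\eta+C\tau)+C\varepsilon\tau$. Since $\tau\le2H_{t+1}$, this proves (14). ∎

### A.3 Proof of Theorem 3.2

By §A.1, we may assume that $\|w_j^0\|\le2\omega$ for all $j$ and that $\|G-\mathrm{Id}\|\le\varepsilon_0:=C\sqrt{n/d}\le1/2$. Every column of $G$ then has $\ell_1$ norm at most $\beta=1+\varepsilon_0\sqrt n$.

Since $\sigma'_\alpha\ge0$, (1) gives $w_j^t=w_j^0+v_j\sum_ic_{ji}y_ix_i$ with all $c_{ji}\ge0$. Put $R=\frac1m\sum_{j,i}c_{ji}$. With $M_i$ as in (7),
$$n\le\sum_iq_i^t\le\sum_iM_i\le\beta R+6c_0.$$
Thus $\sum_iM_i\le2\beta R$ and $R\ge1/4$.

Let $\delta=X^\top G^{-1}y$, so that $\delta\cdot x_i=y_i$ and $\|\delta\|\le\sqrt{2n}$. Since $\sigma_\alpha(z)-\sigma_\alpha(-z)=(1+\alpha)z$,
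$$\mathcal N_t(\delta)-\mathcal N_t(-\delta)\ge R-6c_0\ge R/2.$$
So $\mathcal N_t(\delta)\ge R/4$ or $\mathcal N_t(-\delta)\le-R/4$.

At most $n/8$ examples have $M_i>16\beta R/n$. Take $\kappa=64\beta/n$. By (7), one of the perturbations $\pm\kappa\delta$ makes the margin nonpositive on all remaining examples of one class. There are at least $n/8$ of these, and $\kappa\|\delta\|\le C(n^{-1/2}+\sqrt{n/d})$. ∎

### A.4 Proof of Theorem 3.4

In this section $H_t=\ln(1+\gamma t)$, $\zeta=c_0/k^2$, and all constants are absolute. Let $I_a$ be the set of training examples from cluster $a$, and let $n_a=|I_a|$.

Call $x$ *regular for $a$* if $\|x\|\le2$, $x\cdot x_i\in[1/2,3]$ for $i\in I_a$, and $|x\cdot x_i|\le2\zeta$ for $i\notin I_a$. Put $S_{ja}=\mathrm{sign}(w_j^0\cdot\mu_a)$. Call the pair $(j,a)$ *matched* if $v_j=\bar y_a$, and *decided* if $|w_j^0\cdot\mu_a|\ge\omega/\sqrt{dk}$.

**Part 1. Initialization.** With probability at least $1-1/k$, the following hold.

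1. $n/(2k)\le n_a\le2n/k$ and $\|w_j^0\|\le2\omega$ for all $a,j$.
2. The noise vectors satisfy $\|\xi_i\|^2\le3/2$, $|\mu_a\cdot\xi_i|\le\zeta/3$ and $|\xi_i\cdot\xi_l|\le\zeta/3$ for $i\ne l$.
3. $\|S\|\le C(\sqrt m+\sqrt k)$.
4. Each cluster belongs to at most $C(m/\sqrt k+\ln k)\le m/2$ undecided pairs.
5. For each decided pair, $S_{ja}\sum_{i\in I_a}\mathrm{sign}(w_j^0\cdot x_i)\ge n_a/(6\sqrt k)$.

Items 1 and 2 are Chernoff and Gaussian tail bounds. Item 3 is Lemma 4.1 applied to the centers. Item 4 is a Chernoff bound, since a pair is undecided with probability at most $k^{-1/2}$.

For item 5, condition on the weights and the cluster assignments, and assume item 1. The variables $S_{ja}\mathrm{sign}(w_j^0\cdot x_i)$, $i\in I_a$, are independent. Their mean is at least $\mathbb P(|N(0,1)|\le1/(2\sqrt k))\ge1/(3\sqrt k)$. By Hoeffding's inequality, each pair fails with probability at most $e^{-n_a/(72k)}$.

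By item 2, each training point is regular for its cluster, and $|x_i\cdot x_l-1|\le\zeta$ for distinct $i,l\in I_a$. A fresh example is regular for its cluster except with probability $Cne^{-cd\zeta^2}\le e^{-c'd/k^4}$.

**Part 2. The trajectory.** Write $w_j^t=w_j^0+\sum_au_{ja}^t$, where $u_{ja}^t$ collects the terms of (1) with $i\in I_a$. Put
$$\Lambda_a^t=\eta\sum_{r<t}\sum_{i\in I_a}\lambda_i^r,\qquad U_a^t=\eta\sum_{r<t}\sum_{i\in I_a}\lambda_i^rx_i.$$
Each increment of $\Lambda_a$ is at most $2\gamma$. We prove two claims for $t\ge1$.

- **(G1)** $H_t/8\le\Lambda_a^t\le13H_t$ for all $a$.
- **(G2)** $S_{ja}\,w_j^t\cdot x_i>0$ for every matched, decided pair and every $i\in I_a$.

Since $|\lambda_i^0-1/2|\le\omega$ and $H_1\in[\gamma/2,\gamma]$, (G1) holds at time $1$. Assume (G1) at times $1,\dots,t$ and (G2) at times $1,\dots,t-1$. For $x$ regular for $a$ and $0\le r\le t$,
$$|(w_j^r-u_{ja}^r)\cdot x|\le e_r:=4\omega+26k\zeta H_r,\qquad\text{and}\qquad e_t\le34c_0H_t/\sqrt k.\tag{15}$$

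*Proof of (G2) at time $t$.* For a matched, decided pair and $i\in I_a$, item 5 gives
$$S_{ja}\,u_{ja}^1\cdot x_i\ge\eta n_a\Big(\frac1{12\sqrt k}-3\omega-\zeta-\frac1{n_a}\Big)\ge\frac{\Lambda_a^1}{24\sqrt k}.$$
The later steps add at least $(\Lambda_a^t-\Lambda_a^1)/2$. Hence $S_{ja}u_{ja}^t\cdot x_i\ge\Lambda_a^t/(24\sqrt k)>e_t$, and (15) gives (G2).

*Unmatched pairs.* For such a pair,
$$u_{ja}^{r+1}=u_{ja}^r-\eta\sum_{i\in I_a}\lambda_i^r\,\sigma'_{-1}(w_j^r\cdot x_i)\,x_i.$$
By (15), $\sigma'_{-1}(w_j^r\cdot x_i)\,u_{ja}^r\cdot x_i\ge-e_r$. Expanding the square, using $\|x_i\|^2\le3$ and summing over $r$ yields
$$\|u_{ja}^t\|^2\le(2e_t+6\gamma)\Lambda_a^t.\tag{16}$$

*Margins.* Let $x$ be regular for $a$. At least half of the matched neurons are decided, and these satisfy $|w_j^t\cdot x|\ge\Lambda_a^t/2-7\gamma-e_t$. By (16), the unmatched neurons satisfy
$$|w_j^t\cdot x|\le2\|u_{ja}^t\|+e_t\le\Lambda_a^t/8+17e_t+48\gamma.$$
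Every neuron satisfies $|w_j^t\cdot x|\le3\Lambda_a^t+e_t$. Therefore
$$\Lambda_a^t/8-18e_t-52\gamma\le\bar y_a\mathcal N_t(x)\le3\Lambda_a^t+e_t.\tag{17}$$

*Proof of (G1) at time $t+1$.* For small $c_0$ and $i\in I_a$, (17) gives
$$(\Lambda_a^t-H_t)/8-1\le q_i^t\le3\Lambda_a^t+H_t/4.$$
Let $\Delta H=H_{t+1}-H_t\in[\gamma e^{-H_t}/2,\gamma e^{-H_t}]$.

If $\Lambda_a^t\ge9H_t$, then $\lambda_i^t\le e^{1-H_t}$, so $\Lambda_a$ increases by at most $13\Delta H$. Otherwise $\Lambda_a^{t+1}\le9H_t+2\gamma\le13H_t$. This proves the upper bound.

If $\Lambda_a^t\le H_t/4$, then $\lambda_i^t\ge e^{-H_t}/2$, so $\Lambda_a$ increases by at least $\Delta H/4$. Otherwise $\Lambda_a^{t+1}\ge H_t/4\ge H_{t+1}/8$. This proves the lower bound and closes the induction.

**Part 3. The Lipschitz constant.** Let $t\ge1/\gamma$, so that $H_t\ge\ln2$. By (17) and (G1), every regular point has margin at least $H_t/100$.

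Fix a unit vector $\delta$ and put $\beta_a=\max_{i\in I_a}|x_i\cdot\delta|$. Any choice of one example per cluster has a Gram matrix of norm at most $4$. Hence $\|\beta\|_2\le2$ and $\|\beta\|_1\le2\sqrt k$. We split
$$w_j^t=w_j^0+\sum_{a\text{ matched}}S_{ja}U_a^t+\sum_{a\text{ matched}}(u_{ja}^t-S_{ja}U_a^t)+\sum_{a\text{ unmatched}}u_{ja}^t$$
and bound the contribution of each term to $\frac1m\sum_j|w_j^t\cdot\delta|$.

The first term contributes at most $4\omega$. Since $|U_a^t\cdot\delta|\le13H_t\beta_a$, the second contributes at most
$$CH_t\|S\|/\sqrt m\le CH_t(1+\sqrt{k/m}).$$

In the third term, (G2) gives $|(u_{ja}^t-S_{ja}U_a^t)\cdot\delta|\le4\gamma\beta_a$ for decided pairs. For undecided pairs the bound is $26H_t\beta_a$. By item 4 and $m\ge\ln^2k$, the contribution is at most
$$C\Big(\gamma+\frac{H_t}{\sqrt k}+\frac{H_t\ln k}m\Big)\|\beta\|_1\le CH_t(1+\sqrt{k/m}).$$

For the fourth term, (16) and the bound $2\zeta$ on inner products across clusters give
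$$\Big\|\sum_{a\text{ unmatched}}u_{ja}^t\Big\|^2\le13k(2e_t+6\gamma)H_t+2\zeta k^2(13H_t)^2\le CH_t^2.$$

Altogether $\mathrm{Lip}(\mathcal N_t)\le CH_t(1+\sqrt{k/m})$. Every regular point therefore has robust radius at least $c/(1+\sqrt{k/m})$, simultaneously for all $t\ge1/\gamma$. ∎
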